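# Exponentially Long Runs of the Exact Penalty Method APPA on Decoupled Binary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive proximal point algorithm (APPA) of Li and Zhou treats unconstrained binary integer programming (UBIP) with a piecewise cubic penalty and stops after finitely many iterations. We study how long this can take. Suppose that the start is binary and the penalty parameter is large enough to make every proximal step a rounding. Then the worst case is exactly $2^n-1$ moves, attained by a strongly convex quadratic. Separable objectives need only $O(n^2)$ moves. However, a sum of independent two-variable strongly convex quadratics can need $2^{n/2}-1$, and predicting the output on such sums is PSPACE-complete.

These instances are ill conditioned, but our main example is not. It is a noiseless recovery problem whose matrix is block diagonal, with blocks of size 38 and condition number arbitrarily close to one. With the initial penalty used in Li and Zhou's experiments, APPA makes at least $2^{n/38}$ moves on it, although one proximal step of suitable length solves it. All these instances have exponentially large coefficients of polynomial bit length. For fixed line-search parameters, coefficients of exponential size are necessary.

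**Keywords:** UBIP, exact penalty method, backtracking, finite termination, exponential lower bound, PSPACE-completeness

## 1 Introduction

This paper concerns the running time of a penalty method for

$$\min f(\mathbf x)\quad\text{s.t.}\quad \mathbf x\in\{0,1\}^n, \tag{UBIP}$$

where $f$ is continuously differentiable. Li and Zhou [1] minimize $F(\mathbf x;\lambda):=f(\mathbf x)+\lambda p(\mathbf x)$ over $\mathbb B:=[0,1]^n$, where

$$p(\mathbf x):=\sum_i g(x_i),\qquad g(x):=\begin{cases}x^3-3x^2+3x,&x\le 1/2,\\ 1-x^3,&x>1/2.\end{cases}$$

**Algorithm 1 (APPA [1]).** Choose $\mathbf x^0\in\mathbb B$, $\lambda_0,\eta,\sigma>0$ and $\alpha,\varepsilon\in(0,1)$. At iteration $k$, for $s=0,1,2,\dots$, set $\tau=\eta\alpha^s$ and compute a trial point

$$\mathbf w\in\operatorname*{argmin}_{\mathbf z\in\mathbb B}\ \tau\lambda_kp(\mathbf z)+\tfrac12\|\mathbf z-\mathbf x^k+\tau\nabla f(\mathbf x^k)\|^2. \tag{1.1}$$

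Let $\mathbf x^{k+1}$ be the first trial point with

$$F(\mathbf w;\lambda_k)\le F(\mathbf x^k;\lambda_k)-\tfrac\sigma2\|\mathbf w-\mathbf x^k\|^2. \tag{1.2}$$

Stop if $\mathbf x^k$ is binary and $\|\mathbf x^{k+1}-\mathbf x^k\|<\varepsilon$. The parameter $\lambda_k$ is increased periodically by a fixed factor until it reaches a cap $\theta$.

About this schedule we use only that $\lambda_k\ge\lambda_0$. An iteration with $\mathbf x^{k+1}\ne\mathbf x^k$ is called a *move*.

Theorem 3.2 of [1] asserts finite termination for strongly smooth $f$. We ask whether "finite" can be improved to "polynomial", at least when the problem splits into small independent pieces. Such pieces interact only through the common step size, and we show that this interaction is enough to produce exponentially long runs.

### 1.1 Related work

Convergence results for a wider class of binary penalties appear in [2], and for general proximal gradient methods with backtracking in [3]. Varner and Patel [4] construct smooth functions on which Armijo's rule needs exponentially growing numbers of function evaluations between iterates. We count accepted moves, and we know of no earlier lower bound for APPA.

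Exponentially long improving paths go back to Klee and Minty [5]. For binary quadratics they are known for parallel threshold dynamics [6] and for single-flip local search [7, 8]. These examples depend on couplings in the objective. If the interaction graph is a tree, every improving single-flip path has at most $\binom{n+1}2$ steps [9]. If its components have bounded size, every such path clearly has $O(n)$ steps.

The closest work is that of Cohen, Jeavons, Kaznatcheev, van Marle and Vazquez Alferez [10], who obtain an exponentially long improving path from constant-size gadgets that share one variable. Our blocks share no variable, and the long path is the one the algorithm takes. Table 1 gives a comparison.

**Table 1:** Worst-case numbers of moves. Rows marked † assume condition (R) of Section 1.3.

| Method | Objective | Moves | Reference |
|---|---|---|---|
| Parallel threshold dynamics | coupled quadratic | $\ge2^{n/3}$ | [6] |
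| Longest single-flip path | gadgets sharing one variable | $\Omega(2^{n/4})$ | [10] |
| Longest single-flip path | quadratic on a tree | $\le\binom{n+1}2$ | [9] |
| APPA | strongly smooth | finite | [1] |
| APPA† | convex quadratic on a star | exactly $2^n-1$ | Theorem 2.1 |
| APPA† | convex quadratic, blocks of size 2 | $\ge2^{n/2}-1$ | Theorem 2.1 |
| APPA† | separable | $\le2n^2+3n$ | Theorem 2.3 |
| APPA, $\lambda_0$ as in [1, Section 4.1] | noiseless, nearly orthogonal recovery, blocks of size 38 | $\ge2^{n/38}$ | Theorem 3.1 |

We borrow three ideas. The counter in Theorem 2.1 is the Klee–Minty recursion in other coordinates. Encoding a circuit by rapidly decreasing weights and driving it along a long path is familiar from PSPACE-hardness proofs for local search and the simplex method [11, 12]. The two copies of the variables in Section 3.2 are the usual bipartite doubling of a threshold network [13].

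### 1.2 Contribution and organization

Throughout, $\eta,\sigma,\alpha$ are arbitrary and are fixed before the instance is built.

*1) The exact worst case.* Under condition (R), which requires a binary start and a large penalty parameter, APPA can visit all $2^n$ binary points of a strongly convex quadratic problem.

*2) A jump between block sizes one and two.* Under (R), separable problems take $O(n^2)$ moves. Blocks of size two allow exponentially many moves and make the output PSPACE-complete to predict. If the line search is not restarted from $\eta$, blocks of any fixed size allow only $O(n)$ moves.

*3) An exponential lower bound for well-conditioned recovery.* For any fixed $\delta\in(0,1/2)$, we construct a noiseless problem $\mathbf b=\mathbf A\mathbf x^*$ with blocks of size 38 and $\mathbf A^\top\mathbf A$ within relative error $\delta$ of an exponentially large multiple of the identity. Started at $\mathbf 0$ with $\lambda_0\ge\delta\|\mathbf A^\top\mathbf b\|_\infty$, APPA makes $2^{n/38}$ moves without getting closer to $\mathbf x^*$.

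Section 2 proves 1) and 2), Section 3 proves 3), and Section 4 concludes.

### 1.3 Preliminaries

Write $[m]:=\{1,\dots,m\}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, which bounds the spectral norm in the symmetric case. The function $f$ is *$L$-strongly smooth* if

$$f(\mathbf w)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf w-\mathbf x\rangle+\tfrac L2\|\mathbf w-\mathbf x\|^2\qquad\text{for all }\mathbf x,\mathbf w\in\mathbb B.$$

It has *blocks of size $d$* if it is a sum of functions of disjoint sets of at most $d$ coordinates. It is *separable* if $d=1$.

Define the *threshold* of trial $s$ and the *pull* on coordinate $i$ at a binary point by

$$t_s:=\frac1{2\eta\alpha^s},\qquad \gamma_i(\mathbf x):=(2x_i-1)\nabla_if(\mathbf x).$$

Section 2 uses the condition

$$f\text{ is $L$-strongly smooth},\quad \mathbf x^0\in\{0,1\}^n,\quad \lambda_0\ge\Lambda:=\tfrac16\max\{1/\eta,\ (\sigma+L)/\alpha\}. \tag{R}$$

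The analysis in [1] takes $\theta\ge(\sigma+L)/(3\alpha)$, which exceeds $\Lambda$ when $\eta(\sigma+L)\ge1$. In that case (R) describes the final phase of APPA.

The first part of the next lemma is contained in [1, Lemma 1.1]. We prove all parts directly. In particular we avoid the subgradient bound $|\nu|\ge3$ of [1, (1.5)], which fails inside $(0,1)$, since for example $g'(1/4)=27/16$.

**Lemma 1.1.**

1) Let $\tau,\lambda>0$ and $\mu:=\min\{3\tau\lambda,1/2\}$. The set of minimizers of $\tau\lambda g(x)+\frac12(x-z)^2$ on $[0,1]$ is $\{0\}$ if $z<\mu$, is $\{1\}$ if $z>1-\mu$, and is $\{0,1\}$ if $z=\mu=1/2$.

2) If $\mathbf x^k$ is binary and $\lambda_k\ge t_s/3$, then trial $s$ is binary. It flips the coordinates with pull above $t_s$ and keeps those with pull below $t_s$.

3) Under (R), part 2) applies to every trial, and APPA stops after at most $2^n-1$ moves.

*Proof.* 1) On $[0,1]$ we have $g(x)=3x(1-x)+\min\{x,1-x\}^3$. Hence

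$$\tau\lambda g(x)+\tfrac12(x-z)^2-\tfrac12z^2\ge(\mu-z)x+(\tfrac12-\mu)x^2,$$

strictly for $0<x<1$. This gives the first and third cases. The second follows from $g(1-x)=g(x)$.

2) Here $\tau=1/(2t_s)$, so $\mu=1/2$. The number $x_i^k-\tau\nabla_if(\mathbf x^k)$ lies strictly across $1/2$ from $x_i^k$ exactly when $\tau\gamma_i>1/2$.

3) Comparing $\mathbf w$ with $\mathbf x^k$ in (1.1) and using smoothness gives

$$F(\mathbf w;\lambda_k)\le F(\mathbf x^k;\lambda_k)-\tfrac12(1/\tau-L)\|\mathbf w-\mathbf x^k\|^2.$$

So any $\tau\le1/(\sigma+L)$ is accepted, and every step tried is at least $\min\{\eta,\alpha/(\sigma+L)\}=1/(6\Lambda)$. Thus all iterates are binary. Each move lowers $f$, so no point is revisited. ∎

For Theorem 2.3 and the membership part of Theorem 2.2, we agree that a coordinate whose pull equals $t_s$ is kept. The lower bounds hold however ties are broken.

## 2 Worst-Case Termination Theory

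We first design objectives on which backtracking tries prescribed nested sets of flips. Put $\mathbf v:=\mathbf 1-2\mathbf x$. Give each coordinate $i$ a *rank* $r(i)\in\{0,\dots,m\}$, with rank $0$ occurring. For $\ell\in[m+1]$, *move $\ell$* negates all $v_i$ of rank less than $\ell$.

Let $\phi(\mathbf v)=\frac12\mathbf v^\top\mathbf J\mathbf v+\mathbf c^\top\mathbf v$, where $\mathbf J$ and $\mathbf c$ are integral and $\mathbf J$ is symmetric with zero diagonal. Take $\xi\ge\sigma n$, put $C:=2\xi\max_i(\sum_j|J_{ij}|+|c_i|)$, and let $a\ge0$ be the least integer with $t_{a+1}-t_a>2C$. Define

$$f(\mathbf x):=\frac14\sum_iD_{r(i)}v_i^2-\xi\phi(\mathbf v),\qquad D_q:=\frac{t_{a+m-q}+t_{a+m-q+1}}2. \tag{2.1}$$

**Lemma 2.1.** The function (2.1) is strongly convex. Under (R), APPA always makes move $\ell$ for the largest $\ell$ that strictly increases $\phi$, and it stops when there is none.

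*Proof.* The Hessian $2\operatorname{diag}(D_{r(i)})-4\xi\mathbf J$ is strictly diagonally dominant, because $D_q>C$.

At a binary point, $\gamma_i=D_{r(i)}-2\xi v_i\partial_i\phi(\mathbf v)$ is within $C$ of $D_{r(i)}$. Therefore

$$t_{a+m-r(i)}<\gamma_i<t_{a+m-r(i)+1}.$$

Trials $0,\dots,a$ thus propose move $m+1$. The following trials propose moves $m,m-1,\dots,1$, and then no change.

On binary points, $f$ equals a constant minus $\xi\phi$, and $\phi$ is an integer. As $\xi\ge\sigma n$, a proposed move passes (1.2) exactly when it increases $\phi$. ∎

**Theorem 2.1.** There are strongly convex quadratics with the following behavior under (R) with $\mathbf x^0=\mathbf 0$.

1) For every $n\ge1$, one whose interaction graph is a star and on which APPA visits all $2^n$ binary points.

2) For every even $n$, one with blocks of size two on which APPA makes $2^{n/2}-1$ moves.

For rational $\eta,\sigma,\alpha$, their coefficients are rationals with $O(n)$ bits.

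*Proof.* Use (2.1) with $\xi=\sigma n$.

1) Index the coordinates by $0,\dots,n-1$, let $r(i)=i$, and put $v_n:=1$. Define

$$\chi_q:=-v_0v_q\quad(q\in[n]),\qquad\phi:=\sum_{q=1}^n2^{n-q}\chi_q.$$

Move $\ell$ negates exactly $\chi_\ell,\dots,\chi_n$. So it increases $\phi$ if and only if $\chi_\ell=-1$.

Read $\chi_1\cdots\chi_n$ as a binary numeral, with $-1$ as the digit zero. By Lemma 2.1, APPA complements the last zero and all later digits, which adds one to the numeral. The numeral starts at zero, so there are $2^n-1$ moves.

2) Let $m=n/2$. Block $q\in[m]$ has a coordinate $v_q'$ of rank $0$ and a coordinate $v_q$ of rank $q$. Put $\chi_q:=-v_q'v_q$ and $\phi:=\sum_q2^{m-q}\chi_q$. Move $m+1$ leaves $\phi$ unchanged, and move $\ell\le m$ negates $\chi_\ell,\dots,\chi_m$. The same counting applies.

In both cases $a=O(n)$, which gives the bit bound. ∎

**Example 2.1.** Take $(\eta,\sigma,\alpha)=(1,10^{-8},1/4)$, $\lambda_0\ge28$, and

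$$f=5v_0^2+\tfrac54v_1^2+\tfrac5{16}v_2^2+\tfrac1{20}v_0(4v_1+2v_2+1).$$

This is the first construction with $\xi=1/20$ and $a=0$. The iterates are $000,111,001,110,010,101,011,100$, and every move lowers $f$ by $1/10$.

Independent pairs can also carry out general computations.

**Theorem 2.2.** Fix rational $\eta,\sigma,\alpha$. Given a rational strongly convex quadratic with blocks of size two, run APPA from $\mathbf 0$ under (R). Deciding whether the first coordinate of the output is $0$ is PSPACE-complete.

*Proof.* The iterates are binary and each iteration takes polynomial time, so the problem is in PSPACE. For hardness we reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula [14],

$$\mathsf Q_1y_1\cdots\mathsf Q_Ny_N\ \Theta(y_1,\dots,y_N).$$

We write $+1$ for true and $-1$ for false.

*Step 1: gates and latches.* For each position $q\in[m]$, let $h_q$ be a linear form in signs $w_0,\dots,w_{q-1}$ of one of two kinds:

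- A *gate* is a signed sum of one or three of these signs, so it never vanishes.
- A *latch* is a signed sum of two of them. It must be followed by the gate $h_{q+1}=w_0$.

Put

$$\Phi(\mathbf w):=\sum_{q=1}^m5^{m-q}w_qh_q(\mathbf w).$$

Obtain $\phi$ by replacing each monomial $w_jw_q$ with a product of two new coordinates, of ranks $j$ and $q$. Then (2.1), with $\xi=\sigma n$, has blocks of size two. Coordinates of equal rank start at $+1$ and are always negated together, so APPA acts on $\mathbf w$ as in Lemma 2.1.

Since $\Phi$ is even, move $m+1$ is never made. Put $z_q:=w_0w_q$ and $y_q:=z_{q-1}z_q$. Then $z_0=1$ and $\Phi(\mathbf z)=\Phi(\mathbf w)$. Move $\ell\le m$ negates $z_\ell,\dots,z_m$, and among the $y_q$ it negates only $y_\ell$.

Call position $q$ *violated* if $z_qh_q(\mathbf z)<0$. We claim that APPA always moves at the last violated position and stops when there is none.

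Indeed, move $\ell$ preserves the terms of $\Phi$ before $\ell$ and negates term $\ell$. It changes the later terms by at most $6\sum_{q>\ell}5^{m-q}<2\cdot5^{m-\ell}$ in total. If $h_\ell(\mathbf z)\ne0$, the move therefore increases $\Phi$ exactly when $\ell$ is violated. If $h_\ell(\mathbf z)=0$, then $\ell$ is a latch and the move negates term $\ell+1$, which dominates the rest. It then increases $\Phi$ only when $\ell+1$ is violated, and in that case move $\ell+1$ has priority. The claim follows from Lemma 2.1.

A gate that is not violated satisfies $z_q=\operatorname{sign}h_q(\mathbf z)$. Since $\operatorname{sign}(z_0-z_i-z_j)$ is the NAND of $z_i$ and $z_j$, gates can evaluate any Boolean circuit in earlier signs.

*Step 2: the layout.* The first $N$ positions are gates $h_q=-w_0$. They serve as a counter. Let $V_N:=\Theta(y_1,\dots,y_N)$. For $i=N,\dots,1$ and each $\epsilon\in\{+1,-1\}$, append:

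- a circuit whose last gate computes $z_{i-1}V_i$;
- a latch $h_q=w_{i-1}+\epsilon w_i$, whose position we call $q(i,\epsilon)$;
- the gate $w_0$.

Here $V_{i-1}$ is defined as the conjunction of $y_{q(i,+1)}$ and $y_{q(i,-1)}$ if $\mathsf Q_i=\forall$, and as their disjunction otherwise. Thus each circuit reads only earlier signs. Finally append a circuit whose last gate, at position $m$, computes $V_0$. The resulting instance can be written down in polynomial time.

At the latch $q=q(i,\epsilon)$ we have $h_q(\mathbf z)=z_{i-1}(1+\epsilon y_i)$. This has two consequences.

(a) While $y_i=-\epsilon$, the latch is never violated, so $y_q$ does not change.

(b) If $y_i=\epsilon$ and no position after $N$ is violated, then $z_q=z_{i-1}$ and $z_{q-1}=z_{i-1}V_i$. Hence $y_q=V_i$.

*Step 3: correctness.* For $0\le i\le N$, an *$i$-sweep* is a maximal stretch of consecutive iterates linked by moves larger than $i$. At its end, no position after $i$ is violated. At its start, positions $i+1,\dots,N$ are all violated. This is true at $\mathbf x^0$, and it is true after any move $\ell\le i$, because that move negates these positions when none of them is violated.

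It follows that an $(i-1)$-sweep contains move $i$ exactly once. So it consists of two $i$-sweeps, one for each value of $y_i$.

We show by downward induction that, at the end of each $i$-sweep, $V_i$ is the truth value of $\mathsf Q_{i+1}y_{i+1}\cdots\mathsf Q_Ny_N\Theta$ at the current $y_1,\dots,y_i$. For $i=N$ this is the definition. Assume it for $i$ and consider an $(i-1)$-sweep. By (b), one latch holds the correct value at the end of the first $i$-sweep. By (a), it keeps that value during the second. At the end of the second, the other latch is also correct by (b). Hence $V_{i-1}$ is correct.

The whole run is a $0$-sweep, so the final $z_m$ is the truth value of the formula. Rank $m$ is never negated, so $w_0=z_m$. Listing a coordinate of rank $0$ first completes the reduction. ∎

The next result shows that these long runs need both a block size above one and the restart of the line search.

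**Theorem 2.3.** Assume (R).

1) If $f$ is separable, APPA makes at most $2n^2+3n$ moves.

2) Suppose each line search after the first starts from the previously accepted step instead of $\eta$. If $f$ has blocks of size $d$, this variant makes at most $C_dn$ moves, where $C_d$ depends only on $d$.

*Proof.* With blocks of size $d$, the pulls take at most $2^dn$ values in total. So the trials define at most $2^dn$ maps of $\{0,1\}^n$ other than the identity. Number them $T_1,T_2,\dots$ in order of decreasing threshold. The *level* of a move is the index of the accepted map.

1) Each coordinate has two possible pulls. Let $S_\ell$ be the set of coordinates for which both exceed the threshold of $T_\ell$. After a move of level $\ell$, every coordinate outside $S_\ell$ has pull at most that threshold. These coordinates therefore stay fixed as long as all moves have level at most $\ell$.

During this period, any $T_{\ell'}$ with $\ell'\ge\ell$ flips all of $S_\ell$ and a fixed set of other coordinates. By separability, the left side of its acceptance test

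$$f(T_{\ell'}\mathbf x)+f(\mathbf x)+\tfrac\sigma2\|T_{\ell'}\mathbf x-\mathbf x\|^2\le2f(\mathbf x)$$

is constant, while the right side decreases. Once $T_{\ell'}$ fails the test, it fails for the rest of the period.

Suppose a move of level $\ell$ is followed by one of level at most $\ell$. Then all higher levels have failed, so the period lasts until termination. Level $\ell$ is not used after these two moves either. Either it has already failed, or it made the second move and fails next, because it would undo that move.

Now cut the sequence of levels, from left to right, into segments. Each consists of a maximal strictly increasing run and the next move, if there is one. A segment with top level $\ell$ has at most $\ell+1$ moves, and the top levels strictly decrease. The total is at most $\sum_{\ell=1}^{2n}(\ell+1)=2n^2+3n$.

2) The proof of Lemma 1.1 applies to the variant. Its step sizes never increase, so each map is used during one stretch of consecutive moves. A map $T$ acts separately on blocks with at most $b:=2^d$ states, so $T^{b+b!}=T^b$. Iterates do not repeat, so each stretch has fewer than $b+b!$ moves. ∎

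## 3 Recovery problem and slow convergence

The Hessians in Theorem 2.1 have exponentially large condition numbers. We now turn to the recovery objective of [1, Section 4.1],

$$f(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf b\|^2,\qquad\mathbf b=\mathbf A\mathbf x^*,\qquad\mathbf x^*\in\{0,1\}^n, \tag{3.1}$$

with $\mathbf A^\top\mathbf A$ close to a multiple of the identity. A different mechanism is needed, since $f$ now essentially counts wrong coordinates.

A long step corrects all current errors and creates new ones, and backtracking continues until their number no longer exceeds the old number. We make independent blocks pass a fixed supply of errors back and forth. A block receives errors at low thresholds and returns some at high thresholds, which resets it for reuse.

### 3.1 Construction

A block will follow a cyclic list of 36 *events*, indexed by $\mathbb Z_{36}$. Eighteen are *gains* and eighteen are *losses*, and each has a real *label*. We require two properties:

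- In every initial segment, the numbers of gains and losses differ by at most three.
- The labels of the gains have the same sum as the labels of the losses.

Start with the arc $I_0:=\{1,\dots,5\}$ of the cycle $\mathbb Z_{18}$. Obtain $I_{a+1}$ from $I_a$ by appending the next node if event $a$ is a gain, and by deleting the first node if it is a loss. Then $I_{36}=I_0$ and $2\le|I_a|\le8$. We identify sets with their indicator vectors.

**Lemma 3.1.** For every $H>0$ there is a multilinear polynomial $\psi$ of degree at most two in 18 variables such that, for every $a$:

1) If node $i$ is changed by event $a-1$ or event $a$, then $\partial_i\psi(I_a)$ is the label of that event.

2) For every other node, $\partial_i\psi(I_a)>H$ if $i\in I_a$, and $\partial_i\psi(I_a)<0$ if $i\notin I_a$.

*Proof.* A nonempty proper arc $\{b+1,\dots,b'\}$, with integers $b<b'<b+18$, determines $b+b'$ modulo 36. For $I_a$ this residue is $a+5$. For two such arcs that differ in one node, the residues differ by one. Hence the 36 arcs $I_a$ are distinct, and only $I_{a\pm1}$ among them are at Hamming distance one from $I_a$.

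Put $\Psi_0:=0$. Let $\Psi_{a+1}-\Psi_a$ be the label of event $a$ for a gain, and minus the label for a loss. The equal sums give $\Psi_{36}=\Psi_0$. Choose $M>H+\max_a|\Psi_a|$.

To each arc $I$ of length between 1 and 9, associate the product of the variables at its two ends, or the single variable if $|I|=1$. On another such arc $I'$, this monomial equals one exactly when $I\subseteq I'$. The reason is that the other arc joining the two ends has at least 11 nodes. The evaluation matrix is thus triangular with unit diagonal, and arbitrary values on these arcs can be interpolated. Let $\psi^0$ take the value $\Psi_a$ at $I_a$ and the value $-M$ at all other arcs of length between 1 and 9.

Now set

$$\psi(\mathbf u):=\psi^0(\mathbf u)-M'\Big(\sum_{i\in\mathbb Z_{18}}u_i(1-u_{i+1})-1\Big).$$

The sum counts the maximal runs of ones. A set at distance one from $I_a$ is an arc of length between 1 and 9, or has two runs. For large $M'$, every such set other than $I_{a\pm1}$ has $\psi\le-M$, while $\psi(I_a)=\Psi_a$. Both claims follow from $\partial_i\psi(I)=\psi(I\cup\{i\})-\psi(I\setminus\{i\})$. ∎

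Fix an integer power $\rho\ge18$ of $1/\alpha$, and put $P_j:=t_0\rho^{2j}$ for $j\ge0$. Both $P_j$ and $\rho P_j$ belong to $\{t_s:s\ge0\}$.

**Lemma 3.2.** Let $m\ge1$, $T:=6(2^{m+1}-2)$ and $K:=6(m+1)$. There exist a symmetric block-diagonal matrix $\mathbf W$ with $m+1$ blocks of order 19, binary vectors $\mathbf u^0,\dots,\mathbf u^T$, and thresholds $\omega_0,\dots,\omega_{T-1}\in\{t_s\}$ below $P_{m+1}$, with these properties.

1) Every $\mathbf u^k$ has $K$ ones, including a fixed *anchor* coordinate in each block.

2) $(\mathbf W\mathbf u^k)_i>\omega_k$ if $u_i^{k+1}=1$, and $(\mathbf W\mathbf u^k)_i<\omega_k$ if $u_i^{k+1}=0$.

3) The numbers $E_k:=\frac12(\mathbf u^k)^\top\mathbf W\mathbf u^k$ satisfy $E_{k+1}-E_k>\omega_k$.

*Proof.* *The schedule.* Let $\Sigma_0$ be the empty word, and let $\Sigma_j:=j\,\Sigma_{j-1}\Sigma_{j-1}\,j$. The word $\Sigma_m$ has $2^{m+1}-2$ letters. Number the blocks $0,\dots,m$. Expand each letter $c$ of $\Sigma_m$ into the six steps of Table 2, during which all other blocks rest.

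**Table 2:** The six steps of letter $c$.

| Step | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Block $c$ | loss | loss | loss | gain | gain | gain |
| Block $c-1$ | gain | gain | gain | loss | special loss | loss |
| Threshold $\omega_k$ | $P_c$ | $P_c$ | $P_c$ | $P_c$ | $\rho P_c$ | $\rho P_c$ |

The cyclic list of block $j\ge1$ consists of its events in the six letters $(j+1,j,j,j,j,j+1)$. For block $0$, use $(1,1,1,1,1,1)$. Block $m$ starts just after the first letter of its list, and the other blocks start at the beginning of theirs.

Each block then follows its list. Indeed, for $1\le j<m$, all letters $j$ and $j+1$ lie in copies of $\Sigma_{j+1}$, and each copy contributes one period. Block $m$ sees the two letters $m,m$, and block $0$ sees only the letter $1$.

*The labels.* In block $j$, give every gain the label $2P_{j+1}$ and every ordinary loss the label $P_j/2$. Give every special loss the label

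$$\beta_j:=18P_{j+1}-4P_j\quad(j\ge1),\qquad\beta_0:=6P_1-P_0.$$

There are two special losses per period when $j\ge1$, and six when $j=0$. In both cases the gains and the losses each have total label $36P_{j+1}$. Also $\beta_j<\rho P_{j+1}$.

*The matrix.* Apply Lemma 3.1 with $H=P_{m+1}$ to get a polynomial $\psi_j$ for block $j$. Add an anchor as a nineteenth coordinate. The $j$th block of $\mathbf W$ is the Hessian of $\psi_j$, bordered by the linear coefficients of $\psi_j$ in the anchor's row and column. When the anchor equals one, $(\mathbf W\mathbf u)_i=\partial_i\psi_j$ at the other 18 nodes. Choose the anchor's diagonal entry so large that its own component of $\mathbf W\mathbf u$ then always exceeds $H$.

Let $\mathbf u^k$ consist of the anchors and the arcs reached after $k$ steps. Each block starts with six ones, and each step has one gain and one loss. This proves 1).

*Proof of 2).* Consider a step of letter $c$, and a block $j$. By Lemma 3.1, only the nodes of the block's previous and next events need checking, and their components of $\mathbf W\mathbf u^k$ are the labels. There are four cases.

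- **$j>c$.** The letter $c$ lies inside a copy of $\Sigma_j$, so the block rests between two letters $j$. Its previous event is a gain and its next is an ordinary loss. Both nodes must stay at one, and both labels are at least $P_j/2>\rho P_c\ge\omega_k$.

- **$j<c-1$.** The letter $c$ lies outside all copies of $\Sigma_{j+1}$, so the block rests between two letters $j+1$ of its cyclic list. Its previous event is an ordinary loss and its next is a gain. Both nodes must stay at zero, and both labels are at most $2P_{j+1}<P_c\le\omega_k$.

In the remaining cases the block performs its next event and must not undo its previous one. So, for these two events, we need a label above $\omega_k$ for a gain and below $\omega_k$ for a loss.

- **$j=c$.** Gains have label $2P_{c+1}>\omega_k$, and ordinary losses have label $P_c/2<\omega_k$. A special loss of this block is the fifth event of a letter $c+1$, so it is neither previous nor next.

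- **$j=c-1$.** Ordinary losses have label $P_{c-1}/2<\omega_k$. A gain is previous or next only in steps 1–4, where its label $2P_c$ exceeds $\omega_k=P_c$. The special loss is previous or next only in steps 5–6, where $\omega_k=\rho P_c>\beta_{c-1}$.

*Proof of 3).* The two nodes changed in a step lie in different blocks and have zero diagonal entries. So $E_{k+1}-E_k$ is the label of the gain minus the label of the loss. By Table 2 the former is at least $2\omega_k$, and by 2) the latter is below $\omega_k$. ∎

### 3.2 Convergence analysis

**Theorem 3.1.** Fix $\eta,\sigma>0$, $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. For every multiple $n\ge76$ of 38, there are a signal $\mathbf x^*\in\{0,1\}^n$, a number $\Gamma=2^{O(n)}$, and a block-diagonal $\mathbf A\in\mathbb R^{n\times n}$ with blocks of order 38, such that

$$\|\mathbf A^\top\mathbf A-\Gamma\mathbf I\|_\infty\le\delta\Gamma.$$

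For the objective (3.1) and every $\lambda_0\ge\delta\|\mathbf A^\top\mathbf b\|_\infty$, the following hold.

1) From any point of $\mathbb B$, one step (1.1) with $\tau=1/\Gamma$ returns $\mathbf x^*$.

2) From $\mathbf x^0=\mathbf 0$, APPA makes at least $2^{n/38}$ moves. For all $k\le2^{n/38}$, the iterate $\mathbf x^k$ is binary and $\|\mathbf x^k-\mathbf x^*\|=\|\mathbf x^*\|$.

3) Part 2) remains true if $\sigma$ in (1.2) is replaced by $\sigma/\tau$, as in the acceptance test of [3].

For rational $\eta,\sigma,\alpha$, the entries of $\mathbf A^\top\mathbf A$ can be chosen rational with $O(n)$ bits.

*Proof.* Write $n=38(m+1)$ and apply Lemma 3.2. Let $\mathbf S$ have the same block structure as $\mathbf W$, with each block equal to $\mathbf o\mathbf 1^\top+\mathbf 1\mathbf o^\top$, where $\mathbf o$ is the unit vector of the anchor. Then $\mathbf S\mathbf u^k\ge\mathbf 1$ and $\frac12(\mathbf u^k)^\top\mathbf S\mathbf u^k=K$. Put

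$$\xi:=2\sigma K\max\{1,\eta\},\qquad\mathbf G:=\xi\big(\|\mathbf W\|_\infty\mathbf S-\mathbf W\big),\qquad\mathbf Q:=\Gamma\mathbf I+\begin{pmatrix}\mathbf G&-\mathbf W\\-\mathbf W&\mathbf G\end{pmatrix}.$$

Note that $\mathbf G\mathbf u^k\ge\mathbf 0$. The number $\nu:=\|\mathbf Q-\Gamma\mathbf I\|_\infty$ does not depend on $\Gamma$. Let $\Gamma$ be the least integer with

$$\Gamma>\max\{(2K+1)\nu,\ \nu/\delta,\ P_{m+1}/\delta\}. \tag{3.2}$$

Then $\mathbf Q$ is positive definite. Define

$$\mathbf x^*:=(\mathbf u^0,\mathbf 0),\qquad\mathbf R:=\operatorname{diag}(\mathbf 1-2\mathbf x^*),\qquad\mathbf A:=\mathbf Q^{1/2}\mathbf R.$$

After a reordering of the coordinates, $\mathbf A$ is block diagonal with blocks of order 38. Moreover $\|\mathbf A^\top\mathbf A-\Gamma\mathbf I\|_\infty=\nu\le\delta\Gamma$.

The labels have size $2^{O(n)}$, and the interpolation in Lemma 3.1 is a fixed linear system. So $M$, $M'$, the anchor entries and $\Gamma$ can be taken to be integers of size $2^{O(n)}$. This gives the claims about size and bit length.

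Since $\mathbf x^*\ne\mathbf 0$, we have $\|\mathbf A^\top\mathbf b\|_\infty\ge\Gamma-\nu\ge\Gamma/2$. Hence

$$\lambda_k\ge\lambda_0\ge\delta\Gamma/2>P_{m+1}/2. \tag{3.3}$$

1) For $\mathbf x\in\mathbb B$, every coordinate of $\mathbf x-\nabla f(\mathbf x)/\Gamma$ is within $\delta$ of the corresponding coordinate of $\mathbf x^*$. By (3.3), the first part of Lemma 1.1 applies with $\mu\ge\min\{3\delta/2,1/2\}>\delta$. The step therefore returns $\mathbf x^*$.

2) and 3) For binary $\mathbf x$, the vector $\mathbf e:=\mathbf R(\mathbf x-\mathbf x^*)$ is the indicator of the wrong coordinates. In these variables,

$$f=\tfrac12\mathbf e^\top\mathbf Q\mathbf e,\qquad\gamma_i=(2e_i-1)(\mathbf Q\mathbf e)_i.$$

We prove by induction that, for $k\le T$,

$$\mathbf e^k=(\mathbf u^k,\mathbf 0)\ \text{ for even }k,\qquad\mathbf e^k=(\mathbf 0,\mathbf u^k)\ \text{ for odd }k. \tag{3.4}$$

This holds for $k=0$. Let $k<T$. By the symmetry of the two halves, we may assume that $k$ is even. Then

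$$\mathbf Q\mathbf e^k=(\Gamma\mathbf u^k+\mathbf G\mathbf u^k,\ -\mathbf W\mathbf u^k).$$

In the first half, wrong coordinates have pull at least $\Gamma>\omega_k$, and correct coordinates have pull at most $0$. In the second half, the pulls are the entries of $\mathbf W\mathbf u^k$.

By (3.3), the second part of Lemma 1.1 applies to every trial with $t_s\le\omega_k$. By Lemma 3.2, such a trial has error vector $(\mathbf 0,\mathbf u')$ with $\mathbf u'\ge\mathbf u^{k+1}$, and equality holds when $t_s=\omega_k$.

If $\mathbf u'\ne\mathbf u^{k+1}$, the trial has at least $K+1$ errors. By (3.2), its objective value is at least

$$\tfrac12(\Gamma-\nu)(K+1)>\tfrac12(\Gamma+\nu)K\ge f(\mathbf x^k),$$

so it is rejected.

If $\mathbf u'=\mathbf u^{k+1}$, the squared length of the move is $2K$. At either $(\mathbf u^j,\mathbf 0)$ or $(\mathbf 0,\mathbf u^j)$, the objective equals $\frac12\Gamma K+\xi\|\mathbf W\|_\infty K-\xi E_j$. Since $2\omega_k\ge1/\tau\ge1/\eta$, the decrease is

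$$\xi(E_{k+1}-E_k)>\xi\omega_k\ge\sigma K\max\{1,1/\tau\}.$$

This passes both versions of the test. So the line search accepts no later than the threshold $\omega_k$, and it accepts $(\mathbf 0,\mathbf u^{k+1})$. The move has length at least one, so APPA does not stop.

This proves (3.4). Each of these iterates has exactly $K=\|\mathbf x^*\|^2$ wrong coordinates, and $T\ge2^{m+1}=2^{n/38}$. ∎

**Remark 3.1.** For square matrices, the recovery experiments in [1] use $\mathbf x^0=\mathbf 0$ and $\lambda_0=0.05\|\mathbf A^\top\mathbf b\|_\infty$. Theorem 3.1 with $\delta\le0.05$ covers these settings. The accuracy $1-\|\mathbf x^k-\mathbf x^*\|/\|\mathbf x^*\|$ reported there stays at zero for exponentially many iterations on our instance.

**Remark 3.2.** Every move between binary points lowers $f$ by at least $\sigma/2$. For fixed $\sigma$, an exponentially long binary run on a quadratic therefore requires exponentially large coefficients. Our lower bounds concern such unnormalized instances and do not conflict with the fast runs reported in [1].

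## 4 Conclusion

Under (R), the finite termination of APPA is in the worst case exactly exhaustive enumeration. Independent two-variable blocks already give exponentially long runs and a PSPACE-complete output. With the initial penalty used in [1], no bound polynomial in the input length holds even for noiseless, nearly orthogonal recovery with blocks of constant size. For bounded blocks, carrying the accepted step over to the next iteration restores a linear bound under (R).

Two questions remain. We have not determined the smallest block size for which Theorem 3.1 holds. We also have not treated an initial penalty $\lambda_0$ that is fixed independently of the instance.
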